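\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\tht}{\theta^{(t)}}
\newcommand{\ths}{\theta^\star}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\median}{median}

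\title{Median-of-means coordinate descent is a Gibbs sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies coordinate gradient descent with median-of-means estimators of the partial derivatives, a robust learning method due to Ga\"iffas and Merad. When the blocks are redrawn at every iteration, the iterates keep fluctuating, and we ask what their distribution is. We prove that the algorithm is asymptotically a \emph{Gibbs sampler} for a tempered Gaussian posterior, centered at the empirical risk minimizer of the \emph{uncorrupted} sample. The temperature is $\pi/2-1$ for the usual step-size, and $1$ for a step-size $4/\pi$ times larger. For homoscedastic least squares in growing dimension, with heavy tails, a few arbitrary outliers and no data splitting, the excess risk is asymptotic to $\frac\pi2\cdot\frac{\sigma^2d}{2n}$ for the last iterate and to $\frac{\sigma^2d}{2n}$ for the average of the iterates. The known bound is of order $d^2\log n/(\lambda n)$, where $\lambda$ is the strong convexity constant. We also find the exact risk when the blocks are drawn only once, and the factor $1/\lambda$ then really occurs. Finally, for Gaussian features with $d$ proportional to $n$, we obtain the exact risk and a sharp step-size threshold for stability.
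\end{abstract}

\section{Introduction}

A simple way to protect a learning algorithm from heavy tails and outliers is to feed it robust estimates of the derivatives of the risk. \citet{GM} do so within coordinate gradient descent (CGD), which needs a single scalar estimate per iteration. One of their estimators, the median-of-means (MOM), is randomized: it depends on a partition of the sample into blocks. Their cost analysis counts one random permutation per evaluation, but this randomness plays no part in their risk bounds. We show that it determines what the algorithm computes.

\paragraph{Setting.}
Let $(X_i,Y_i)_{i=1}^n$ be i.i.d.\ copies of $(X,Y)\in\R^d\times\R$. An adversary who sees this \emph{clean sample} replaces at most $q$ pairs by arbitrary values, and the algorithm receives the result. The loss $\ell(z,y)\ge0$ is convex in $z$, with a $\gamma$-Lipschitz derivative $\ell'$. The risk $R(\theta)=\E\,\ell(X^\top\theta,Y)$ is finite, with minimizer $\ths$, minimum $R^\star$ and Hessian $H\succ0$ at $\ths$. We write $g^i_j(\theta)=\ell'(X_i^\top\theta,Y_i)X_i^j$ for the clean sample derivatives and $\sigma_j^2$ for the variance of $g_j^1(\ths)$. For the square loss $(z-y)^2/2$, put $\xi=Y-X^\top\ths$. Then $H=\Sigma:=\E XX^\top$ and $R(\theta)-R^\star=\frac12\|\theta-\ths\|_\Sigma^2$, where $\|v\|_\Sigma^2=v^\top\Sigma v$.

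\paragraph{Empirical risk minimization.}
Let $\wh\theta$ minimize the empirical risk $R_n$ of the clean sample. The learner cannot compute $\wh\theta$, since one outlier can move an empirical risk minimizer (ERM) arbitrarily far. It is our benchmark: for least squares with noise variance $\sigma^2$, its excess risk is about $\sigma^2d/(2n)$, whatever the conditioning of $\Sigma$.

\paragraph{Robust coordinate gradient descent.}
For CGD with MOM estimators and finite variances, Theorem~1 and Proposition~1 of \citet{GM} bound the excess risk by a quantity of order $d^2\log n/(\lambda n)$, where $\lambda$ is the strong convexity constant. The extra factor $d\log n$ comes from a uniform bound over $\theta$, which is used because every iteration sees the same data. The factor $1/\lambda$ comes from treating the estimation errors as adversarial. With fresh blocks, however, the iterates form a Markov chain given the data. Our question is: \emph{which distribution does this chain sample?}

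\paragraph{Main contributions.}
\begin{itemize}
\item We show that the trajectory follows a stationary Gaussian Gibbs sampler centered at $\wh\theta$. For the square loss this holds in growing dimension and uniformly in time (Theorem~\ref{thm:gibbs}). It gives the exact excess risk, with neither the factor $d\log n$ nor the factor $1/\lambda$ (Corollary~\ref{cor:risk}).
\item We prove a Bernstein--von Mises theorem for the last iterate, for smooth losses in fixed dimension (Theorem~\ref{thm:bvm}). The fluctuations of the optimizer give asymptotically exact confidence intervals in the presence of outliers.
\item We compute the excess risk when the blocks are frozen (Theorem~\ref{thm:frozen}). At the usual step-size it is never smaller than with fresh blocks, and it can be larger by a factor of order $1/\lambda$.
\item We treat Gaussian features with $d/n\to\rho\in(0,1)$, where each block may have fewer than $d$ samples (Theorem~\ref{thm:prop}). We obtain the exact risk and the exact range of stable step-sizes.
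\end{itemize}

We write $\E_*$ and $\cL_*$ for expectation and law given the clean and corrupted samples, and $W_2$ for the quadratic Wasserstein distance. Unlabelled norms are Euclidean or operator norms. Limits are taken as $n\to\infty$. The positive constants $a$ and $C$ may change from line to line. All proofs are in Appendix~\ref{sec:proofs}.

\section{Reshuffled coordinate gradient descent}

\subsection{Iterations}

Let $n=Km$ with $K$ odd. Given a partition $\cB=(B_1,\dots,B_K)$ of $\{1,\dots,n\}$ into blocks of size $m$, let $\wh g_j(\theta;\cB)$ be the median of the $K$ block means of the $j$-th sample derivatives, computed from the corrupted sample. Starting from a deterministic $\theta^{(0)}$, the algorithm iterates
\begin{equation}\label{eq:cgd}
\theta^{(t+1)}=\tht-\omega\,\wh g_{j_t}(\tht;\cB_t)\,e_{j_t}.
\end{equation}
In \emph{reshuffled} CGD, the coordinates $j_t$ and the partitions $\cB_t$ are uniform and independent of each other and of the data. In \emph{frozen} CGD, $\cB_t=\cB_0$ for all $t$.

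We scale the features so that $H_{jj}=1$ and we fix $\omega\in(0,2)$. In the original units the step-sizes are $\omega/H_{jj}$, which we take as known. For the square loss, $\omega=1$ is the choice of \citet{GM}. Put
\[
c=\frac\pi2-1,\qquad \kappa=\omega(2-\omega),\qquad \tau=\frac{c\,\omega}{2-\omega}.
\]
We compare \eqref{eq:cgd} with linear iterations of the form
\begin{equation}\label{eq:lin}
w'=w-\omega\big((Hw)_j+\eta_j\big)e_j .
\end{equation}

\begin{lemma}\label{lem:lin}
Let $H\succeq\lambda I$ be any symmetric matrix with unit diagonal, where $\lambda>0$. In \eqref{eq:lin}, let $w$ and $\eta$ be square integrable, and let $j$ be uniform and independent of $(w,\eta)$.
\begin{itemize}
\item[(a)] We have $\E\|w'\|_H^2\le(1-\frac{\kappa\lambda}{2d})\E\|w\|_H^2+\frac Cd\E\|\eta\|^2$, where $C$ depends only on $\omega$.
\item[(b)] Let $\Psi(w)=\frac{2-\omega}2\|w\|^2+\frac\omega2\|w\|_H^2$. If $\E[\eta\mid w]=0$, then
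\[
\E\Psi(w')=\E\Psi(w)-\frac\kappa d\E\|w\|_H^2+\frac{\omega^2}d\E\|\eta\|^2 .
\]
\item[(c)] Suppose that $\E[\eta\mid w]=0$, that $w$ is centered with covariance $\vartheta H^{-1}$, and that each $\eta_k$ has variance $\vartheta(2-\omega)/\omega$. Then $w'$ has the same mean and covariance as $w$. It has the same law if $w$ is Gaussian and each $\eta_k$ is Gaussian and independent of $w$.
\end{itemize}
\end{lemma}

\begin{definition}
The \emph{Gibbs chain} $(w^{(t)})$ iterates \eqref{eq:lin} with a fresh coordinate and a fresh noise $\eta_j\sim\cN(0,c\sigma_j^2/n)$ at each step.
\end{definition}

By (a), applied to the difference of two copies driven by the same noise, this chain is a Wasserstein contraction. It therefore has a unique square integrable invariant law. This law is centered, and by (b) it satisfies
\begin{equation}\label{eq:equi}
\E\|w\|_H^2=\frac\tau n\sum_{j=1}^d\sigma_j^2 .
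\end{equation}
The spectrum of $H$ does not appear. If $\sigma_j=\sigma$ for all $j$, then by (c) the invariant law is $\cN(0,\tau\sigma^2H^{-1}/n)$, the centered Gaussian posterior at temperature $\tau$. In that case the chain is the random scan Gibbs sampler of this law when $\omega=1$, and the relaxed sampler of \citet{Adler} otherwise.

\subsection{Theoretical guarantees for the square loss}

Here $d$, $K$, $q$ and the law of $(X,Y)$ may depend on $n$. Let $\wh\Sigma=\frac1n\sum_iX_iX_i^\top$.

\begin{assumption}\label{ass:ls}
The loss is the square loss and, for constants $\lambda,L,A>0$:
\begin{itemize}
\item[(a)] $\lambda I\preceq\Sigma\preceq LI$, $\|\theta^{(0)}-\ths\|\le A$, and for all $j$, $\sigma_j\ge1/A$ and $\E|\xi X^j|^3\le A$;
\item[(b)] $K\to\infty$, $K^2d=o(n)$ and $q=o(\sqrt K)$;
\item[(c)] $\|\wh\Sigma-\Sigma\|=o_P(1)$ and $\max_i\|X_i\|^2=o_P(n/K^2)$.
\end{itemize}
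\end{assumption}

The model need not be well specified. Condition (c) holds for uniformly sub-Gaussian vectors $X$ if $K^2(d+\log n)=o(n)$. It also allows heavy-tailed features. If $\max_j\E|X^j|^p\le A$ for some $p>2$, then $\E\max_i\|X_i\|^2=O(dn^{2/p})$. Rudelson's inequality \citep[Theorem~5.48]{Vershynin} then gives (c) whenever $(K^2+\log d)d=o(n^{1-2/p})$.

\begin{theorem}\label{thm:gibbs}
Grant Assumption~\ref{ass:ls} and let $T_0=\lceil\frac{8d}{\kappa\lambda}\log\frac nd\rceil$. Given the data, reshuffled CGD can be coupled with a stationary Gibbs chain so that
\[
\sup_{t\ge T_0}\E_*\big\|\tht-\wh\theta-w^{(t)}\big\|^2=o_P(d/n).
\]
In particular, if $\sigma_j=\sigma$ for all $j$, then
\[
\sup_{t\ge T_0}W_2^2\Big(\cL_*(\tht),\ \cN\big(\wh\theta,\tfrac{\tau\sigma^2}n\Sigma^{-1}\big)\Big)=o_P(d/n).
\]
\end{theorem}

By \eqref{eq:equi}, the coupling error is negligible compared with the fluctuations of the chain. The burn-in costs $O(nd\log(n/d))$ operations.

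\begin{corollary}\label{cor:risk}
Grant Assumption~\ref{ass:ls}. Let $\bar\theta=\frac1J\sum_{t=T_0+1}^{T_0+J}\tht$ with $J/d\to\infty$. Uniformly in $t\ge T_0$,
\[
\E_*R(\tht)=R(\wh\theta)+\frac\tau{2n}\sum_{j=1}^d\sigma_j^2+o_P(d/n)
\qquad\text{and}\qquad \E_*\|\bar\theta-\wh\theta\|^2=o_P(d/n).
\]
If moreover $\E[\xi^2\mid X]=\sigma^2$ and $d\to\infty$, then
\[
\E_*R(\tht)-R^\star=\big(1+\tau+o_P(1)\big)\frac{\sigma^2d}{2n},\qquad
\E_*R(\bar\theta)-R^\star=\big(1+o_P(1)\big)\frac{\sigma^2d}{2n}.
\]
\end{corollary}

For $\omega=1$ we have $1+\tau=\pi/2$. The last iterate thus pays the same factor as a scalar median, however correlated the features are, and averaging removes this factor.

\subsection{Theoretical guarantees for smooth losses}

\begin{assumption}\label{ass:gen}
The dimension, the law of $(X,Y)$ and $\theta^{(0)}$ are fixed. We have $\E\|X\|^4<\infty$, and for all $j$, $\E|g_j^1(\ths)|^3<\infty$ and $\sigma_j=\sigma>0$. The gradient $\nabla R$ is differentiable at $\ths$. Each $\partial_jR$ is $L_j$-Lipschitz along $e_j$, with $\omega L_j<2$. Finally, $K\to\infty$, $K=o(\sqrt n)$ and $q=o(\sqrt K)$.
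\end{assumption}

\begin{theorem}\label{thm:bvm}
Grant Assumption~\ref{ass:gen}. If $T/\log n\to\infty$ and $T=o(n)$, then for reshuffled CGD the law $\cL_*\big(\sqrt n(\theta^{(T)}-\wh\theta)\big)$ converges weakly, in probability, to $\cN(0,\tau\sigma^2H^{-1})$.
\end{theorem}

\paragraph{Step-sizes and confidence intervals.}
Suppose that the gradient of the loss at $\ths$ has covariance $\sigma^2H$, so that $\sigma_j=\sigma$. This holds for well specified logistic regression, and for least squares or Huber regression with independent noise. Then $\sqrt n(\wh\theta-\ths)$ converges to $\cN(0,\sigma^2H^{-1})$. Take the interval between the $\delta/2$ and $1-\delta/2$ quantiles of $\cL_*(\theta_j^{(T)})$ and dilate it about its midpoint by $\tau^{-1/2}$. By Theorem~\ref{thm:bvm}, it covers $\ths_j$ with probability tending to $1-\delta$. This requires neither an estimate of $\sigma$ nor a matrix inversion. For $\omega=4/\pi$, which is admissible for the square loss, we have $\tau=1$ and no dilation is needed.

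\section{Median-of-means estimators of the partial derivatives}

We now describe the noise produced by fresh blocks, and then the effect of freezing them. Table~\ref{tab} summarizes the outcome.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Method & Excess risk divided by $\sigma^2/(2n)$ & Outliers allowed\\
\midrule
ERM & $d$ & none\\
Frozen CGD, last or averaged iterate & $\tr(\Sigma^{-1}\arcsin[\Sigma])$ & $o(\sqrt K)$\\
Reshuffled CGD, last iterate & $\pi d/2$ & $o(\sqrt K)$\\
Reshuffled CGD, averaged iterate & $d$ & $o(\sqrt K)$\\
\bottomrule
\end{tabular}
\caption{Leading terms for homoscedastic least squares with $\omega=1$, from Corollary~\ref{cor:risk} and Theorem~\ref{thm:frozen}. The arcsine is applied entrywise.}
\label{tab}
\end{table}

\subsection{Fresh blocks}

For $z\in\R^n$, let $\bar z$ be its mean and let $\|z\|_n^2=\frac1n\sum_iz_i^2$. Let $M_k(z)$ be its $k$-th smallest block mean, and put $N_k(z)=\sqrt n(M_k(z)-\bar z)$. With $k_0=(K+1)/2$, the variable $N(z):=N_{k_0}(z)$ is the rescaled difference between MOM and the mean. We write $\E_\cB$ and $\cL_\cB$ when only the uniform partition is random.

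\begin{lemma}\label{lem:lip}
For all $z,z'\in\R^n$, we have $\E_\cB\max_k|N_k(z)-N_k(z')|^2\le K^2\|z-z'\|_n^2$.
\end{lemma}

\begin{lemma}\label{lem:clt}
Let $z_1,\dots,z_n$ be i.i.d., with mean $0$, variance $1$ and $\E|z_1|^3\le C$. Their law may depend on $n$. Let $K\to\infty$, $K=o(\sqrt n)$ and $q=o(\sqrt K)$. Put $S_k=m^{-1/2}\sum_{i\in B_k}z_i$ and $V=\sqrt{\pi/(2K)}\sum_k\sign(S_k)$, with $\sign(0)=-1$.
\begin{itemize}
\item[(a)] We have $\max_{|l-k_0|\le q}\E(\sqrt nM_l(z)-V)^2\to0$.
\item[(b)] We have $\E\,W_2^2\big(\cL_\cB(N(z)),\cN(0,c)\big)\to0$.
\end{itemize}
\end{lemma}

Part (a) is a Bahadur representation of a standard kind. Part (b) splits the asymptotic variance $\pi/2$ of MOM: the sample accounts for $1$, and the rest is Gaussian noise that is renewed with each partition of \emph{the same} sample. The two lemmas combine as follows.

\begin{proposition}\label{prop:noise}
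Grant Assumption~\ref{ass:ls} or~\ref{ass:gen}. Given the data, $\cB$ can be coupled with a vector $\eta$ with marginals $\eta_j\sim\cN(0,c\sigma_j^2/n)$ so that, for all $\theta\in\R^d$,
\[
\E_*\big\|\wh g(\theta;\cB)-\nabla R_n(\theta)-\eta\big\|^2\le\epsilon_n\frac dn+\frac{3\gamma^2K^2}{n^2}\sum_{i=1}^n\|X_i\|^2\big(X_i^\top(\theta-\ths)\big)^2,
\]
where $\epsilon_n=o_P(1)$ is a function of the clean sample that does not depend on $\theta$.
\end{proposition}

\paragraph{About uniform bounds.}
The iterate $\tht$ depends on the data but not on $\cB_t$, so Proposition~\ref{prop:noise} applies to it directly. No $\varepsilon$-net is needed, because Lemma~\ref{lem:lip} holds for arbitrary vectors and Lemma~\ref{lem:clt} is used only at $\ths$.

\paragraph{Comparison with \citet{GM}.}
These authors leave open how to avoid the loss caused by uniform bounds or by data splitting. Corollary~\ref{cor:risk} avoids it for their MOM algorithm under Assumption~\ref{ass:ls}, with the exact constant. Their bounds retain other advantages: they are non-asymptotic, hold with exponential confidence, and allow fewer moments and more outliers. Ours hold in probability, and the speed at which the limit is reached depends on $\lambda$.

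\subsection{Frozen blocks}

Let $\wh\Sigma_k=\frac1m\sum_{i\in B_k}X_iX_i^\top$. In this subsection $\E_*$ also conditions on the partition.

\begin{theorem}\label{thm:frozen}
Grant Assumption~\ref{ass:ls}, with $\E[\xi^2\mid X]=\sigma^2$, $d\to\infty$ and $\sum_k\|\wh\Sigma_k-\Sigma\|^2=o_P(1)$. There is a point $\theta^\circ$, depending on the clean sample and the partition, such that frozen CGD satisfies $\sup_{t\ge T_0}\E_*\|\tht-\theta^\circ\|^2=o_P(d/n)$ and
\[
R(\theta^\circ)-R^\star=\big(1+o_P(1)\big)\frac{\sigma^2}{2n}\tr\big(\Sigma^{-1}\arcsin[\Sigma]\big).
\]
The trace lies between $\frac{\pi d}2$ and $\frac{\pi d}{2\lambda}$, and it equals $\frac{\pi d}2$ only for $\Sigma=I$. If $\lambda\in(0,1]$ and $3$ divides $d$, it is at least $\frac{\pi d}{18\lambda}$ for some $\Sigma$ with spectrum in $[\lambda,3/2]$.
\end{theorem}

For sub-Gaussian features the additional condition follows from $K^2d=o(n)$. The theorem shows that the factor $1/\lambda$ cannot be removed for frozen blocks, even on clean Gaussian data. A frozen error is present at every iteration, so the algorithm ends up multiplying it by $\Sigma^{-1}$. Fresh errors are averaged by the dynamics and obey \eqref{eq:equi} instead.

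\section{Related works}

Descent with robust gradient estimates is studied by \citet{Yin}, \citet{Holland} and \citet{Prasad}, who handle the reuse of data by uniform bounds or by splitting the sample. For sparse regression with coordinate-wise MOM, \citet{Zhou} reduce the cost of splitting by confining it to a final phase. These works give rates, rather than the law of the iterates.

Redrawing the blocks at each step is an idea of \citet{LL} and \citet{LLM}, who use it to escape poor stationary points and to detect outliers; see also \citet{MM}. For a scalar mean, the asymptotic variance $\pi/2$ of MOM appears in \citet{Minsker19}, and \citet{Minsker22} proves that a permutation invariant version is efficient. Our result on $\bar\theta$ is a counterpart for regression, in which the optimizer does the averaging at no extra cost. \citet{Orenstein} gives a conditional limit theorem for a median of independently reweighted means. \citet{Tu} prove asymptotic normality for a refinement of MOM with fixed blocks, $o(\sqrt K)$ of which may be corrupted. The limiting covariance of marginal medians, which underlies Theorem~\ref{thm:frozen}, goes back to \citet{Mood}.

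It is classical that Gauss--Seidel iterations with suitable \emph{injected} noise form a Gibbs sampler \citep{Adler,GS,FP}; this is Lemma~\ref{lem:lin}(c). The potential $\Psi$ adapts the one of \citet{Nesterov}. \citet{Mandt} and \citet{Negrea} tune stochastic gradient methods so that mini-batch noise approximates a posterior, through diffusion approximations. Here the step-size does not vanish, every iteration reads the whole sample, and the noise comes from the median that provides the robustness.

\citet{MY} define a robust posterior from a smoothed MOM estimate of the log-likelihood and sample it by Hamiltonian Monte Carlo. They prove a Bernstein--von Mises theorem in total variation, in fixed dimension and without outliers. Our theorems concern a different object and weaker metrics. They use the plain median and allow outliers and growing dimension.

Finally, step-size thresholds caused by multiplicative noise are known for stochastic gradient descent in high dimension \citep{Paquette}. We know of no earlier exact analysis of a MOM descent method in that regime.

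\section{Theoretical guarantee in proportional dimension}

When $d$ is comparable to $n$, the fluctuations of the iterates enlarge the residuals, which in turn enlarge the noise of MOM. We keep $K$ fixed in this section. With $G_1,\dots,G_K$ independent and standard Gaussian, put
\[
\zeta_K=\sqrt K\big(\median(G_1,\dots,G_K)-\bar G\big),\qquad c_K=\E\zeta_K^2,\qquad\tau_K=\frac{c_K\,\omega}{2-\omega}.
\]
For example, $c_3=2-3\sqrt3/\pi\approx0.346$. Lemma~\ref{lem:clt}(b), applied to Gaussian data, shows that $c_K\to c$ and $D_K:=W_2(\cL(\zeta_K),\cN(0,c_K))\to0$ as $K\to\infty$.

\begin{assumption}\label{ass:prop}
The loss is the square loss, $q=0$, $K\ge3$ is fixed and $d/n\to\rho\in(0,1)$. We have $X\sim\cN(0,\Sigma)$ with $\lambda I\preceq\Sigma\preceq LI$, and $\|\theta^{(0)}-\ths\|\le A$. The noise $\xi$ is independent of $X$ and has a fixed law, with $\E\xi^2=\sigma^2>0$ and $\E|\xi|^{2+\alpha}<\infty$ for some $\alpha>0$.
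\end{assumption}

\begin{theorem}\label{thm:prop}
Grant Assumption~\ref{ass:prop}. There are $a,C>0$ such that the following holds for reshuffled CGD after any fixed number $J$ of cycles, that is, after $T=Jd$ iterations.
\begin{itemize}
\item[(a)] If $\omega<2/(1+c_K\rho)$, then
\[
\Big|\E_*R(\theta^{(T)})-R^\star-\frac{\sigma^2}2\Big(\frac\rho{1-\rho}+\frac{\tau_K\rho}{1-\tau_K\rho}\Big)\Big|\le Ce^{-aJ}+o_P(1).
\]
Moreover, with $\wh\sigma^2=2R_n(\wh\theta)$ and $\vartheta=\tau_K\wh\sigma^2/(n-\tau_Kd)$,
\[
W_2\big(\cL_*(\theta^{(T)}),\ \cN(\wh\theta,\vartheta\wh\Sigma^{-1})\big)\le CD_K+Ce^{-aJ}+o_P(1).
\]
Here $a$ and $C$ depend on $K$ only through a positive lower bound on $1-\tau_K\rho$.
\item[(b)] If $\omega\ge2/(1+c_K\rho)$, then $\E_*R(\theta^{(T)})-R^\star\ge aJ-C-o_P(1)$.
\end{itemize}
\end{theorem}

CGD on the empirical risk converges for every $\omega<2$, so the threshold is due to the median. It has a Bayesian interpretation. In the Gaussian linear model with prior $d\theta\,d\sigma/\sigma$, the posterior density of $\theta$ is proportional to $R_n(\theta)^{-n/2}$. At temperature $\tau_K$ it becomes a Student law with $n/\tau_K-d$ degrees of freedom and scale matrix exactly $\vartheta\wh\Sigma^{-1}$. It is integrable if and only if $\tau_Kd<n$, which in the limit is the stability condition in (a).

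\section{Conclusion}

With fresh blocks, MOM coordinate descent samples a tempered posterior around the empirical risk minimizer of the clean data, and the step-size sets the temperature. This gives its exact risk and shows how much is lost by freezing the blocks. It also shows that the mean of the iterates is efficient and that their spread measures the statistical uncertainty. We have not obtained matching bounds with exponential confidence. We also leave open the extension of Theorem~\ref{thm:prop} to outliers and to arbitrarily long runs.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:lin}}

Put $x=(Hw)_j$. Since $H_{jj}=1$,
\[
\|w'\|_H^2=\|w\|_H^2-\kappa x^2-2\omega(1-\omega)x\eta_j+\omega^2\eta_j^2\le\|w\|_H^2-\tfrac\kappa2x^2+C\eta_j^2 .
\]
Averaging over $j$ and using $\|Hw\|^2\ge\lambda\|w\|_H^2$ gives (a). If $\E[\eta\mid w]=0$, the terms linear in $\eta$ have mean zero, so that
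\begin{align*}
d\,\E\big[\|w'\|_H^2-\|w\|_H^2\big]&=-\kappa\E\|Hw\|^2+\omega^2\E\|\eta\|^2,\\
d\,\E\big[\|w'\|^2-\|w\|^2\big]&=-2\omega\E\|w\|_H^2+\omega^2\E\|Hw\|^2+\omega^2\E\|\eta\|^2 .
\end{align*}
The weights $\omega/2$ and $(2-\omega)/2$ cancel $\E\|Hw\|^2$ and give (b). In (c), given $j$, the vector $w'$ is centered with covariance
\[
\vartheta(I-\omega e_je_j^\top H)H^{-1}(I-\omega He_je_j^\top)+\vartheta\kappa e_je_j^\top=\vartheta H^{-1},
\]
and it is Gaussian under the last hypothesis. \qed

\subsection{Proof of Lemma~\ref{lem:lip}}

Let $y=z-z'$ have block means $\bar y_k$. Order statistics are $1$-Lipschitz for the maximum norm, so $\max_k|N_k(z)-N_k(z')|^2\le n\sum_k(\bar y_k-\bar y)^2$. Each $\bar y_k$ is the mean of $m$ entries drawn without replacement, hence has mean $\bar y$ and variance at most $\|y\|_n^2/m$. Finally, $nK/m=K^2$. \qed

\subsection{Proof of Lemma~\ref{lem:clt}}

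Given the partition, the $S_k$ are i.i.d.\ with variance $1$, and $\E|S_1|^3$ is bounded by Rosenthal's inequality. Let $G\sim\cN(0,1)$. By the Berry--Esseen theorem,
\begin{equation}\label{eq:be}
\sup_x|\P(S_1\le x)-\P(G\le x)|=O(m^{-1/2})=o(K^{-1/2}).
\end{equation}

\paragraph{Step 1: proof of (a).}
We follow \citet{Ghosh}. Take any sequence $l$ with $|l-k_0|\le q$, and let $Q=\sqrt nM_l(z)$. Fix $x\in\R$. By \eqref{eq:be}, the difference $\#\{k:S_k\le x/\sqrt K\}-\#\{k:S_k\le0\}$ has mean $x\sqrt{K/(2\pi)}+o(\sqrt K)$ and variance $O(\sqrt K)$. Hence
\[
\#\{k:S_k\le x/\sqrt K\}=K/2+(x-V)\sqrt{K/(2\pi)}+o_P(\sqrt K).
\]
We have $Q\le x$ exactly when this count is at least $l=K/2+o(\sqrt K)$, that is, when $V\le x+o_P(1)$. By \eqref{eq:be}, $\E V\to0$, so $\E V^4$ is bounded and $V$ is tight. Letting $x$ range over a long and fine finite grid gives $Q-V=o_P(1)$.

It remains to bound $\E Q^4$. If $Q>x$, then at least $K/2-q\ge K/3$ of the $S_k$ exceed $x/\sqrt K$. For $1\le x\le4\sqrt K$ and large $n$, each does so with probability at most $1/2-ax/\sqrt K$ by \eqref{eq:be}. Hoeffding's inequality then gives $\P(Q>x)\le e^{-ax^2}$. For $x>4\sqrt K$, Chebyshev's inequality and a union bound give
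\[
\P(Q>x)\le2^K(K/x^2)^{K/3}=2^{-K/3}(4\sqrt K/x)^{2K/3}.
\]
The lower tail is handled in the same way. Thus $\E Q^4$ is bounded and (a) follows.

\paragraph{Step 2: the unconditional law.}
Let $h(x)=\sqrt{\pi/2}\,\sign(x)-x$, so that $\E h(G)^2=c$ and $\E[Gh(G)]=0$. By (a), $N=N(z)$ differs from $K^{-1/2}\sum_kh(S_k)$ by a term tending to $0$ in $L^2$. We have $\E h(S_1)=o(K^{-1/2})$, $\E h(S_1)^2\to c$ and $\E|h(S_1)|^3=O(1)$. By Lyapunov's theorem, $N$ converges in law to $\cN(0,c)$. Since also $\E N^2\to c$, the variables $N^2$ are uniformly integrable.

\paragraph{Step 3: the conditional law concentrates.}
Let $f$ be smooth and compactly supported, with $|f'|\le1$. We show that $\Var(\E_\cB f(N))\to0$. Fix $\varepsilon>0$ and a smooth compactly supported $\wt h$ with $\E(h-\wt h)^2(G)\le\varepsilon^2$. Gaussian integration by parts gives
\begin{equation}\label{eq:orth}
|\E\wt h'(G)|=|\E[G(\wt h-h)(G)]|\le\varepsilon .
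\end{equation}
Put $\wt N=K^{-1/2}\sum_k(\wt h(S_k)-\E\wt h(S_1))$. Independence of the $S_k$ gives $\limsup\E(N-\wt N)^2\le\varepsilon^2$.

The function $U(z)=\E_\cB f(\wt N)$ is symmetric in $z_1,\dots,z_n$. If $k(i)$ denotes the block containing $i$, then
\[
U_i(z):=\sqrt n\,\partial_iU(z)=\E_\cB\big[f'(\wt N)\,\wt h'(S_{k(i)})\big].
\]
Each $U_i$ is bounded by $C$ and is $Cm^{-1/2}$-Lipschitz in each coordinate, where $C$ depends on $f$ and $\wt h$. By symmetry, $U_i$ is obtained from $U_1$ by exchanging $z_1$ and $z_i$. Therefore $|U_1-U_i|\le Cm^{-1/2}|z_1-z_i|$, and
\[
|U_1|\le\Big|\frac1n\sum_iU_i\Big|+o_P(1)\le\E_\cB\Big|\frac1K\sum_k\wt h'(S_k)\Big|+o_P(1)\le\varepsilon+o_P(1).
\]
The last step uses \eqref{eq:orth} and the convergence of $\frac1K\sum_k\wt h'(S_k)$ to $\E\wt h'(G)$ in $L^1$.

Let $z'$ be $z$ with $z_1$ replaced by an independent copy $z_1'$. The preceding bounds give
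\[
\sqrt n\,|U(z')-U(z)|\le|z_1'-z_1|\,\min\big(C,\varepsilon+o_P(1)\big).
\]
Since $(z_1'-z_1)^2$ is uniformly integrable, the Efron--Stein inequality yields
\[
\Var U\le\frac n2\E\big(U(z')-U(z)\big)^2\le\varepsilon^2+o(1).
\]
Hence $\limsup\Var(\E_\cB f(N))\le4\varepsilon^2$, and $\varepsilon$ is arbitrary.

With Step~2, this shows that $\cL_\cB(N)$ converges weakly to $\cN(0,c)$ in probability. After clipping both laws to $[-b,b]$, their squared $W_2$ distance therefore tends to $0$ in mean. By uniform integrability, the mean squared cost of clipping vanishes as $b\to\infty$, uniformly for large $n$. This proves (b). \qed

\subsection{Proof of Proposition~\ref{prop:noise}}

Let $z_j(\theta)=(g_j^i(\theta))_{i\le n}$ and $z_j^\star=z_j(\ths)$. The entries of $z_j^\star$ are centered because $\nabla R(\ths)=0$. Given the data and $\cB$, draw each $\eta_j$ so that $(N(z_j^\star),\sqrt n\eta_j)$ is the quantile coupling of $\cL_\cB(N(z_j^\star))$ and $\cN(0,c\sigma_j^2)$.

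The outliers alter at most $q$ block means. So $\wh g_j(\theta;\cB)$ lies between $M_{k_0-q}(z_j(\theta))$ and $M_{k_0+q}(z_j(\theta))$, and $\sqrt n\,|\wh g_j(\theta;\cB)-\partial_jR_n(\theta)-\eta_j|$ is at most
\[
\max_k|N_k(z_j(\theta))-N_k(z_j^\star)|+(N_{k_0+q}-N_{k_0-q})(z_j^\star)+|N(z_j^\star)-\sqrt n\eta_j| .
\]
The last two terms do not involve $\theta$, and their second moments tend to $0$ by Lemma~\ref{lem:clt}. This convergence is uniform in $j$, because the lemma allows any sequence of laws. Let $\epsilon_n$ be $3/d$ times the sum over $j$ of their second moments under $\E_*$. Then $\E\epsilon_n\to0$. For the first term, use Lemma~\ref{lem:lip} and $|g_j^i(\theta)-g_j^i(\ths)|\le\gamma|X_i^j|\,|X_i^\top(\theta-\ths)|$, and sum over $j$. \qed

\subsection{Proofs of Theorem~\ref{thm:gibbs} and Corollary~\ref{cor:risk}}

\paragraph{Step 1: the coupling.}
With probability tending to one, $\wh\Sigma\succeq\lambda I/2$ and $\wh\theta-\ths=\wh\Sigma^{-1}\frac1n\sum_i\xi_iX_i$. Hence $\|\wh\theta-\ths\|^2=O_P(d/n)$. Also $\nabla R_n(\theta)=\wh\Sigma(\theta-\wh\theta)$. Define
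\[
\chi(\theta)=\wh g(\theta;\cB)-\Sigma(\theta-\wh\theta)-\eta .
\]
The last term in Proposition~\ref{prop:noise} is at most $3K^2n^{-1}\max_i\|X_i\|^2\,\|\wh\Sigma\|\,\|\theta-\ths\|^2$. By Assumption~\ref{ass:ls}(c), there is therefore a data-dependent $\epsilon_n'=o_P(1)$ such that
\begin{equation}\label{eq:chi}
\E_*\|\chi(\theta)\|^2\le\epsilon_n'\big(d/n+\|\theta-\wh\theta\|_\Sigma^2\big)\quad\text{for all }\theta\in\R^d.
\end{equation}
Given the data, take independent copies $(\cB_t,\eta^{(t)})$ of the coupled pair. Run the Gibbs chain from its invariant law, with the noises $\eta^{(t)}$ and the coordinates $j_t$. Only one coordinate of $\eta^{(t)}$ is used, so its joint law is irrelevant.

The difference $\Delta_t=\tht-\wh\theta-w^{(t)}$ follows \eqref{eq:lin} with noise $\chi(\tht)$. Let $\delta_t=\E_*\|\Delta_t\|_\Sigma^2$. Lemma~\ref{lem:lin}(a), \eqref{eq:chi} and \eqref{eq:equi} give
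\[
\delta_{t+1}\le\Big(1-\frac{\kappa\lambda}{2d}\Big)\delta_t+\frac{C\epsilon_n'}d\Big(\frac dn+\delta_t\Big).
\]
With probability tending to one, $C\epsilon_n'\le\kappa\lambda/4$, and then for all $t$
\begin{equation}\label{eq:rec}
\delta_t\le e^{-\kappa\lambda t/(4d)}\delta_0+C\epsilon_n'\,d/n .
\end{equation}
Here $\delta_0=O_P(1)$, and the exponential is at most $(d/n)^2$ for $t\ge T_0$. This proves Theorem~\ref{thm:gibbs}.

\paragraph{Step 2: risk and averaging.}
By the Cauchy--Schwarz inequality, $\E_*R(\tht)=\E_*R(\wh\theta+w^{(t)})+o_P(d/n)$. Since $w^{(t)}$ is centered, \eqref{eq:equi} gives the first claim of the corollary. Next, Lemma~\ref{lem:lin}(a) with $\eta=0$ and Jensen's inequality give
\[
\big\|\E[w^{(t+s)}\mid w^{(t)}]\big\|_\Sigma=\big\|(I-\omega\Sigma/d)^sw^{(t)}\big\|_\Sigma\le\Big(1-\frac{\kappa\lambda}{4d}\Big)^s\|w^{(t)}\|_\Sigma .
\]
Summing covariances, the average of $J$ consecutive $w^{(t)}$ has mean squared norm $O(\frac dJ\cdot\frac dn)=o(d/n)$. Together with Theorem~\ref{thm:gibbs}, this proves the claim on $\bar\theta-\wh\theta$.

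\paragraph{Step 3: the risk of $\wh\theta$.}
Let $Z_1,\dots,Z_p$ be i.i.d.\ centered vectors with covariance $\Gamma$, where $\|\Gamma\|_F=O(\sqrt d)$ and $\E\|Z_1\|^3=O(d^{3/2})$. If $p,d\to\infty$, then
\begin{equation}\label{eq:quad}
\Big\|p^{-1/2}\sum_kZ_k\Big\|_{\Sigma^{-1}}^2=\tr(\Sigma^{-1}\Gamma)+o_P(d).
\end{equation}
Indeed, the diagonal terms obey the weak law of large numbers, as $\|Z_1\|^2/d$ is uniformly integrable. The off-diagonal part is centered, with variance at most $2\tr((\Sigma^{-1}\Gamma)^2)=O(d)$. Taking $Z_i=\xi_iX_i$ and $\Gamma=\sigma^2\Sigma$ gives $n\|\wh\theta-\ths\|_\Sigma^2=\sigma^2d+o_P(d)$. The remaining claims follow. \qed

\subsection{Proof of Theorem~\ref{thm:bvm}}

The functions $g_j^1(\theta)$ are Lipschitz in $\theta$, with the square integrable constant $\gamma\|X_1\|^2$. So the process $\sqrt n(\nabla R_n-\nabla R)$ is bounded in probability and asymptotically equicontinuous on compact sets \citep[Example~19.7]{vdV}. By convexity, $\wh\theta$ exists with probability tending to one and is consistent, hence $\sqrt n$-consistent \citep[Theorem~5.21]{vdV}. Since $\E\|X\|^4<\infty$ and $K^2=o(n)$, the bound in Proposition~\ref{prop:noise} is $o_P(1)(1/n+\|\theta-\ths\|^2)$. Put $\chi(\theta)=\wh g(\theta;\cB)-H(\theta-\wh\theta)-\eta$. We obtain
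\begin{align}
\E_*\|\wh g(\theta;\cB)-\nabla R(\theta)\|^2&\le O_P(1/n)+o_P(1)\|\theta-\ths\|^2&&\text{uniformly on compact sets},\label{eq:g1}\\
\sup_{\|\theta-\ths\|\le b/\sqrt n}\E_*\|\chi(\theta)\|^2&=o_P(1/n)&&\text{for every }b>0.\label{eq:g2}
\end{align}

\paragraph{Step 1: localization.}
Let $\phi=R-R^\star$ and $\phi_t=\phi(\tht)$, and fix $B>\phi_0$. Since $R$ is convex and $H\succ0$, the set $\{\phi\le B\}$ is compact and $\phi(\theta)\ge a\|\theta-\ths\|^2$ on it. Convexity gives $\phi(\theta)\le\|\nabla R(\theta)\|\,\|\theta-\ths\|$, so $\|\nabla R\|^2\ge a\phi$ there too. As $\omega L_j<2$, smoothness gives, for all $x\in\R$,
\[
R(\theta-\omega xe_j)\le R(\theta)-a\,(\partial_jR(\theta))^2+C\big(x-\partial_jR(\theta)\big)^2 .
\]
Let $\nu$ be the first $t$ with $\phi_t>B$. By \eqref{eq:g1}, with probability tending to one,
\[
\E_*[\phi_{t+1}\mid\text{past}]\le(1-a)\phi_t+\Xi/n\quad\text{on }\{t<\nu\},
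\]
where $a\in(0,1)$ and $\Xi=O_P(1)$ depend on $B$. Consequently
\[
B\,\P_*(\nu\le t)\le\phi_0+t\,\Xi/n,\qquad \E_*[\phi_t\mathbf 1_{\nu>t}]\le(1-a)^t\phi_0+\Xi/(an).
\]
Since $B$ can be taken arbitrarily large, $\sqrt n(\tht-\ths)$ is tight under the joint law of the data and the algorithm whenever $t/\log n\to\infty$ and $t=o(n)$.

\paragraph{Step 2: the last iterations.}
Fix $J$. Start a stationary Gibbs chain at time $T-J$ and couple it as in the proof of Theorem~\ref{thm:gibbs}. By Step~1 and \eqref{eq:g2}, each of the $J$ noises $\chi(\tht)$ that drive $\Delta_t=\tht-\wh\theta-w^{(t)}$ is $o_P(n^{-1/2})$. Hence
\[
\sqrt n\,\Delta_T=\Pi_J\sqrt n\,\Delta_{T-J}+o_P(1),
\]
where $\Pi_J$ is the product of the $J$ matrices $I-\omega e_{j_t}e_{j_t}^\top H$ and is independent of $\Delta_{T-J}$. By Lemma~\ref{lem:lin}(a), $\E\|\Pi_Jv\|_H^2\le e^{-aJ}\|v\|_H^2$ for every $v$. The limiting tightness bounds of Step~1 do not depend on $J$. So $\limsup_n\E\min(1,\sqrt n\|\Delta_T\|)$ tends to $0$ as $J\to\infty$. Given the data, $\sqrt n\,w^{(T)}\sim\cN(0,\tau\sigma^2H^{-1})$. The expected bounded Lipschitz distance between the two laws in the theorem therefore tends to $0$. \qed

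\subsection{Proof of Theorem~\ref{thm:frozen}}

\paragraph{Step 1: the limit point.}
Let $M^\star=(M_{k_0}(z_j^\star))_{j\le d}$ and $\theta^\circ=\ths-\Sigma^{-1}M^\star$. By Lemma~\ref{lem:clt}(a), $\|M^\star\|^2=O_P(d/n)$. Moving from $\ths$ to $\ths+u$ adds $\wh\Sigma_ku$ to the $k$-th clean block gradient. So, for $\theta=\ths+u$,
\[
\big|\wh g_j(\theta;\cB_0)-(\Sigma(\theta-\theta^\circ))_j\big|\le\max_k\big|((\wh\Sigma_k-\Sigma)u)_j\big|+(M_{k_0+q}-M_{k_0-q})(z_j^\star).
\]
By Lemma~\ref{lem:clt}(a), the sum of the squares over $j$ is at most $2\sum_k\|\wh\Sigma_k-\Sigma\|^2\|u\|^2+o_P(d/n)$. This is \eqref{eq:chi} with $\theta^\circ$ in place of $\wh\theta$ and $\eta=0$. The argument leading to \eqref{eq:rec}, with $w^{(t)}=0$, gives the first claim.

\paragraph{Step 2: its risk.}
Let $Z_k\in\R^d$ be $\sqrt{\pi/2}$ times the vector of signs of the $k$-th clean block gradient at $\ths$. By Lemma~\ref{lem:clt}(a),
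\[
\Big\|\sqrt nM^\star-\sigma K^{-1/2}\sum_kZ_k\Big\|^2=o_P(d).
\]
By \eqref{eq:be}, $K\|\E Z_1\|^2=O(Kd/m)=o(1)$, so we may center the $Z_k$. Let $\Gamma$ be their covariance. Two standard Gaussian variables with correlation $r$ have sign correlation $\frac2\pi\arcsin r$. Each pair $(\xi X^j,\xi X^l)$ with $j\ne l$ has bounded third moments and covariance at least $\lambda\sigma^2I$. The bivariate Berry--Esseen theorem for convex sets \citep{Bentkus} thus gives $\Gamma_{jl}=\arcsin\Sigma_{jl}+O(m^{-1/2})$ uniformly, the case $j=l$ following from \eqref{eq:be}.

Hence $\|\Gamma-\arcsin[\Sigma]\|_F=O(d/\sqrt m)=o(\sqrt d)$. Also $\|\arcsin[\Sigma]\|_F\le\frac\pi2\|\Sigma\|_F=O(\sqrt d)$ and $\|\Sigma^{-1}\|_F=O(\sqrt d)$. Now \eqref{eq:quad} yields
\[
n\|\theta^\circ-\ths\|_\Sigma^2=n\|M^\star\|_{\Sigma^{-1}}^2=\sigma^2\tr(\Sigma^{-1}\arcsin[\Sigma])+o_P(d).
\]

\paragraph{Step 3: bounds on the trace.}
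Write $\arcsin x=\sum_{p\text{ odd}}a_px^p$, where $a_p>0$ and $\sum_pa_p=\pi/2$. The entrywise powers $\Sigma^{\circ p}$ are positive semidefinite with unit diagonal, so $\tr(\Sigma^{-1}\Sigma^{\circ p})\le d/\lambda$. Oppenheim's inequality, $\det(P\circ Q)\ge\det P\prod_jQ_{jj}$ for $P,Q\succeq0$, gives $\det\Sigma^{\circ p}\ge\det\Sigma$. By the inequality of arithmetic and geometric means, $\tr(\Sigma^{-1}\Sigma^{\circ p})\ge d$. As $p\to\infty$ this trace tends to $\tr\Sigma^{-1}$, which exceeds $d$ unless $\Sigma=I$.

Finally, let $\Sigma$ be block diagonal, with $3\times3$ blocks whose off-diagonal entries are $-(1-\lambda)/2$. Its spectrum lies in $[\lambda,3/2]$. In each block, $(1,1,1)$ is an eigenvector of $\Sigma$ with eigenvalue $\lambda$, and of $\arcsin[\Sigma]$ with eigenvalue $\frac\pi2-2\arcsin\frac{1-\lambda}2\ge\frac\pi6$. Each of the $d/3$ blocks contributes at least $\pi/(6\lambda)$ to the trace. \qed

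\subsection{Proof of Theorem~\ref{thm:prop}}

The iterates no longer stay close to $\ths$, so we need a limit theorem for MOM at data-dependent points. We obtain it along an auxiliary chain whose residuals are spread over all the samples.

\begin{lemma}\label{lem:fixed}
Fix $K$. Let $z\in\R^n$ be deterministic, with $\|z\|_\infty=o(\sqrt n)$, $\bar z\to0$ and $\|z\|_n\to s$. Then $W_2(\cL_\cB(N(z)),\cL(s\zeta_K))\to0$.
\end{lemma}

\begin{proof}
Let $\bar z_k$ be the block means. For $u\in\R^K$, the variable $\sum_ku_k\sqrt m(\bar z_k-\bar z)=m^{-1/2}\sum_i(z_i-\bar z)u_{k(i)}$ is a linear permutation statistic. Its variance tends to $s^2\sum_k(u_k-\bar u)^2$ and its summands tend to $0$ uniformly. By the combinatorial central limit theorem \citep[Theorem~3]{Hoeffding}, it is asymptotically Gaussian, the case of zero variance being trivial. So $(\sqrt m(\bar z_k-\bar z))_k$ converges to $s(G_k-\bar G)_k$ in law and with second moments, hence in $W_2$. The median is Lipschitz.
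\end{proof}

Let $\mathbf X$ be the design matrix, with columns $x_j$, and let $\boldsymbol\xi=(\xi_i)_{i\le n}$ and $y=\boldsymbol\xi/\|\boldsymbol\xi\|_n$. Let $\cG$ be the $\sigma$-field generated by $\boldsymbol\xi$, $\mathbf X^\top\mathbf X$ and $\mathbf X^\top\boldsymbol\xi$. For a deterministic sequence $\varepsilon_n\to0$, let $\cE\in\cG$ be the event on which the spectrum of $\wh\Sigma$ lies in $[\lambda(1-\sqrt\rho)^2/2,\,5L]$, $\|\boldsymbol\xi\|_n\le2\sigma$, and
\[
\max_j|\wh\Sigma_{jj}-1|\le\varepsilon_n,\qquad\|y\|_\infty\le\varepsilon_n\sqrt n,\qquad\max_j|\langle x_j,y\rangle_n|\,\|y\|_\infty\le\varepsilon_n .
\]
We have $\|y\|_\infty=O_P(n^{1/(2+\alpha)})$ and $\langle x_j,y\rangle_n\sim\cN(0,1/n)$. With the standard bounds on Gaussian matrices, this gives $\P(\cE)\to1$ if $\varepsilon_n$ decreases slowly enough. We work on $\cE$, where $\wh\sigma$ and $\|\wh\theta-\ths\|$ are bounded. Put $s(\theta)^2=2R_n(\theta)=\wh\sigma^2+\|\theta-\wh\theta\|_{\wh\Sigma}^2$.

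\begin{lemma}\label{lem:deloc}
There is a deterministic sequence $\varepsilon_n'\to0$ such that, on $\cE$ and for every $\theta\in\R^d$,
\[
\frac1d\sum_{j=1}^d\E\Big[W_2^2\big(\cL_\cB(N(z_j(\theta))),\cL(s(\theta)\zeta_K)\big)\Bigm|\cG\Big]\le\varepsilon_n'\,s(\theta)^2 .
\]
\end{lemma}

\begin{proof}
The vector $z_j(\theta)$ is the entrywise product of $x_j$ and $r=\mathbf X(\theta-\ths)-\boldsymbol\xi$. By homogeneity we may suppose that $\|r\|_n=1$. Write
\[
x_j=a_1y+a_2p',\qquad r=b_1y+b_2p'+b_3p,
\]
with $(y,p',p)$ orthonormal for $\langle\cdot,\cdot\rangle_n$ and with $\cG$-measurable coefficients. On $\cE$ we have $|a_1|\,\|y\|_\infty=o(1)$, $a_2=1+o(1)$ and $|b_2|\le2|\langle x_j,r\rangle_n|+o(1)$. All $o(1)$ terms in this proof are uniform in $j$, in $\theta$ and over $\cE$, and expectations are given $\cG$.

The conditional law of $\mathbf X$ is invariant under the orthogonal maps of $\R^n$ that fix $y$. So we may generate $(p',p)$ by applying Gram--Schmidt to $(y,G',G)$, where $G'$ and $G$ are independent standard Gaussian vectors. The projection coefficients are $O_P(n^{-1/2})$ and $\|y\|_\infty=o(\sqrt n)$. Hence $p_i'-G_i'$ and $p_i-G_i$ tend to $0$ in probability, uniformly in $i$. They also do so in $L^4$, because $p'$ and $p$ are uniform on a sphere of radius $\sqrt n$ in $y^\perp$, so that their coordinates have bounded eighth moments.

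Put $\wt z_i=G_i'(b_1y_i+b_3G_i)$. Since
\[
x_{ji}r_i-\wt z_i=(x_{ji}-G_i')\,r_i+G_i'\,(r_i-b_1y_i-b_3G_i),
\]
the Cauchy--Schwarz inequality bounds the $L^2$ norm of this difference by $o(1)(1+|y_i|)+C|b_2|$. Thus $\E\|z_j(\theta)-\wt z\|_n^2\le o(1)+Cb_2^2$.

The $\wt z_i$ are independent and centered, with $\E\|\wt z\|_n^2=1-b_2^2$ and $\sum_i\E\wt z_i^4\le Cn\|y\|_\infty^2=o(n^2)$. So, along any subsequence on which $b_2$ converges, $\wt z$ satisfies the hypotheses of Lemma~\ref{lem:fixed} in probability. The distance $W_2(\cL_\cB(N(\wt z)),\cL((1-b_2^2)^{1/2}\zeta_K))$ therefore tends to $0$ in probability. By Lemma~\ref{lem:lip} it is at most $C(1+\|\wt z\|_n)$, which is bounded in $L^4$, so it also tends to $0$ in $L^2$.

By Lemma~\ref{lem:lip} again, the $j$-th term of the sum is at most $o(1)+Cb_2^2$. We conclude using $\sum_j\langle x_j,r\rangle_n^2\le\|\wh\Sigma\|\le5L$.
\end{proof}

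\paragraph{Step 1: an auxiliary chain.}
In the rest of this proof, let $H=\wh\Sigma+I-\diag(\wh\Sigma)$. It has unit diagonal and $\|H-\wh\Sigma\|\le\varepsilon_n$. Put $\wt s(v)=(\wh\sigma^2+\|v\|_H^2)^{1/2}$, which is $1$-Lipschitz for $\|\cdot\|_H$. Let $v^{(0)}=\theta^{(0)}-\wh\theta$ and
\begin{equation}\label{eq:aux}
v^{(t+1)}=v^{(t)}-\omega\big((Hv^{(t)})_{j_t}+n^{-1/2}\,\wt s(v^{(t)})\,\zeta^{(t)}\big)e_{j_t},\qquad\wt\theta^{(t)}=\wh\theta+v^{(t)}.
\end{equation}
The noises are constructed as follows. Given the data and the past, draw $\cB_t$. For each $j$, draw $\zeta_j^{(t)}$ with the law of $\zeta_K$, in quantile coupling with $N(z_j(\wt\theta^{(t)}))$. Then draw $j_t$ and set $\zeta^{(t)}=\zeta^{(t)}_{j_t}$.

The conditional law of $(j_t,\zeta^{(t)})$ is always the same, so these pairs are i.i.d.\ and independent of the data. Hence $\wt\theta^{(t)}$ is independent of $\mathbf X$ given $\cG$, and Lemma~\ref{lem:deloc} applies to it. Lemma~\ref{lem:lin}(a) also gives $\E_*\|v^{(t)}\|^2\le Ce^{CJ}$ for $t\le Jd$.

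\paragraph{Step 2: the algorithm follows this chain.}
We have $\wh g_j(\theta;\cB)=(\wh\Sigma(\theta-\wh\theta))_j+n^{-1/2}N(z_j(\theta))$. So, omitting the index $t$, the difference $\Delta=\theta-\wt\theta$ follows \eqref{eq:lin} with noise
\begin{align*}
\chi_j={}&((\wh\Sigma-H)(\theta-\wh\theta))_j+n^{-1/2}\big[N(z_j(\theta))-N(z_j(\wt\theta))\big]\\
&+n^{-1/2}\big[N(z_j(\wt\theta))-s(\wt\theta)\zeta_j\big]+n^{-1/2}\big[s(\wt\theta)-\wt s(v)\big]\zeta_j .
\end{align*}
Let $\delta_t=\E[\|\Delta_t\|_H^2\mid\cG]$. We bound the mean squared norms of these four vectors for $t\le Jd$. The first is $o(1)(1+\delta_t)$. By Lemma~\ref{lem:lip} and $\|X_i\|^2\le n\|\wh\Sigma\|$, the second is at most $CK^2\delta_t$. The third is $o(1)$ by Lemma~\ref{lem:deloc}. The fourth is $o(1)$ because $(s(\wt\theta)-\wt s(v))^2\le\varepsilon_n\|v\|^2$.

Lemma~\ref{lem:lin}(a) now gives $\delta_{t+1}\le(1+CK^2/d)\delta_t+o(1/d)$. As $\delta_0=0$, we get $\delta_{Jd}=o(1)$, so $\E_*\|\Delta_T\|^2=o_P(1)$. It suffices to prove the theorem for $\wt\theta^{(T)}$.

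\paragraph{Step 3: the stable case.}
Put $\mu=\tau_Kd/n$, so that $\omega^2c_Kd/n=\kappa\mu$. The condition in (a) is $\lim\mu<1$. Let $u^{(t)}$ follow \eqref{eq:aux} with the same $(j_t,\zeta^{(t)})$, starting from $\cN(0,\vartheta H^{-1})$. Whenever $u^{(t)}$ is centered with this covariance,
\[
\E_*\wt s(u^{(t)})^2=\wh\sigma^2+\vartheta d=\frac{\wh\sigma^2}{1-\mu}=:s_\infty^2 ,
\]
and its noise has variance $c_Ks_\infty^2/n=\vartheta(2-\omega)/\omega$. By Lemma~\ref{lem:lin}(c), the mean and covariance of $u^{(t)}$ never change.

The difference $v^{(t)}-u^{(t)}$ follows \eqref{eq:lin} with a centered noise. Since $\wt s$ is $1$-Lipschitz, Lemma~\ref{lem:lin}(b) gives
\[
\E_*\Psi(v^{(t+1)}-u^{(t+1)})\le\E_*\Psi(v^{(t)}-u^{(t)})-\frac{\kappa(1-\mu)}d\,\E_*\|v^{(t)}-u^{(t)}\|_H^2 .
\]
On $\cE$, the function $\Psi$ is comparable to $\|\cdot\|_H^2$, so $\E_*\|v^{(T)}-u^{(T)}\|^2\le Ce^{-aJ}$. Therefore
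\[
\big|\E_*\|\wt\theta^{(T)}-\ths\|_\Sigma^2-\|\wh\theta-\ths\|_\Sigma^2-\vartheta\tr(\Sigma H^{-1})\big|\le Ce^{-aJ}.
\]
The classical Wishart limits give, in probability,
\[
\wh\sigma^2\to\sigma^2(1-\rho),\qquad\|\wh\theta-\ths\|_\Sigma^2\to\frac{\sigma^2\rho}{1-\rho},\qquad\frac1n\tr(\Sigma\wh\Sigma^{-1})\to\frac\rho{1-\rho}.
\]
They hold for non-Gaussian noise because, by rotation invariance, the laws involved depend on $\boldsymbol\xi$ only through $\|\boldsymbol\xi\|_n\to\sigma$. Thus $\vartheta\tr(\Sigma H^{-1})\to\sigma^2\tau_K\rho/(1-\tau_K\rho)$, which proves the risk formula.

For the Wasserstein bound, put each $\zeta^{(t)}$ in quantile coupling with $G^{(t)}\sim\cN(0,c_K)$. Let $w^{(t)}$ follow \eqref{eq:lin} with noise $n^{-1/2}s_\infty G^{(t)}$, starting from $\cN(0,\vartheta H^{-1})$. It keeps this law by Lemma~\ref{lem:lin}(c), so $\E_*(\wt s(w^{(t)})-s_\infty)^2\le\vartheta\sqrt{2d}=o(1)$. For any $\varepsilon>0$, the triangle inequality in $L^2$ gives
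\[
\E_*\big(\wt s(v^{(t)})\zeta^{(t)}-s_\infty G^{(t)}\big)^2\le(1+\varepsilon)c_K\E_*\|v^{(t)}-w^{(t)}\|_H^2+C_\varepsilon\big(D_K^2+o(1)\big).
\]
Take $\varepsilon=(1-\tau_K\rho)/2$. By Lemma~\ref{lem:lin}(b), the quantity $\psi_t=\E_*\Psi(v^{(t)}-w^{(t)})$ satisfies $\psi_{t+1}\le(1-a/d)\psi_t+C(D_K^2+o(1))/d$. Hence $\psi_T\le Ce^{-aJ}+CD_K^2+o(1)$. Replacing $H$ by $\wh\Sigma$ in the Gaussian law costs at most $\sqrt{\vartheta d}\,\|H^{-1/2}-\wh\Sigma^{-1/2}\|=o(1)$ in $W_2$. This proves (a).

\paragraph{Step 4: the unstable case.}
Lemma~\ref{lem:lin}(b), applied to \eqref{eq:aux}, gives
\[
\E_*\Psi(v^{(t+1)})-\E_*\Psi(v^{(t)})=\frac\kappa d\big(\mu\wh\sigma^2+(\mu-1)\E_*\|v^{(t)}\|_H^2\big).
\]
In case (b) we have $\mu\ge1-o(1)$, while $\E_*\|v^{(t)}\|_H^2\le Ce^{CJ}$. Summing over $t<Jd$ yields $\E_*\Psi(v^{(T)})\ge\kappa J\wh\sigma^2-o(1)$. Since $\wh\sigma^2\to\sigma^2(1-\rho)$ and $R(\wh\theta+v)-R^\star\ge a\Psi(v)-C$ on $\cE$, this proves (b). \qed

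\end{document}
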